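\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{Generative Flow Networks inside a Markov Chain:\\the Shortest Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent Markov chain becomes a Generative Flow Network (GFlowNet) once its kernel is split by a minorization condition. The same chain can be split in many ways, so it contains many GFlowNets, each with its own reward. In this paper, we ask how short their trajectories can be. For a Gaussian chain on $\R^d$ with correlation $r$, we show that the smallest expected length is exactly $\Lambda_d(r)=\big(\frac{1+r}{1-r}\big)^{d/2}$, and that it is attained for a single normalized reward. We then show that Gaussian chains are extremal on both sides. If $X_{k+1}=T(X_k)+\sigma\xi_{k+1}$ with Gaussian noise, and $T$ multiplies distances by factors between $a>0$ and $b<1$, the smallest length lies between $\Lambda_d(a)$ and $\Lambda_d(b)$. The upper bound extends, still sharp, to any number of steps and to contractive diffusions, reversible or not. It follows from a comparison principle of independent interest: every minorization constant of such a chain is at least that of the corresponding linear chain.
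\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many problems in statistics and machine learning call for samples from a density that is known only through a positive multiple $R$. Markov chain Monte Carlo methods (MCMC) answer with a chain whose invariant distribution is the target \citep{tierney1994}. The states of this chain are correlated, and its cost is usually measured by a mixing time or an autocorrelation time.

\emph{Generative Flow Networks} (GFlowNets; \citealp{bengio2021,lahlou2023}) instead output one sample at the end of a trajectory and then start afresh. Their samples are independent, and their cost is the length of a trajectory. \citet{deleu2023} placed both methods in a common framework. They showed that a Harris recurrent kernel $P$, with invariant measure $F$, is a GFlowNet whenever it satisfies a minorization $P(x,\cdot)\ge\eps(x)\nu$. Trajectories start from $\nu$, they terminate at $x$ with probability $\eps(x)$, and the reward is $\eps F$.

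In this construction the kernel does not determine the pair $(\eps,\nu)$. One chain, for example one designed for MCMC, therefore contains a whole family of GFlowNets. In this work, we ask for the fastest of them: \emph{what is the smallest expected trajectory length $\ell(P)$ of a GFlowNet whose recurrent chain is $P$?} The answers are expressed through the function
\begin{equation}
\Lambda_d(r)=\left(\frac{1+r}{1-r}\right)^{d/2},\qquad 0\le r<1.
\end{equation}
We first compute $\ell(P)$ for every nondegenerate Gaussian chain on $\R^d$ (Theorem~\ref{thm:gaussian}). We then consider a nonlinear map $T$ perturbed by Gaussian noise, as in the unadjusted Langevin algorithm. If $a|x-y|\le|T(x)-T(y)|\le b|x-y|$ with $0<a\le b<1$, we prove that
\[
\Lambda_d(a)\le\ell(P)\le\Lambda_d(b),\qquad\text{and}\qquad\ell(P^m)\le\Lambda_d(b^m)\quad\text{for all }m\ge1
\]
(Theorem~\ref{thm:length}). For a diffusion whose drift contracts at rate $\kappa$, we get $\ell(P_t)\le\coth(\kappa t/2)^{d/2}$ (Theorem~\ref{thm:diffusion}). Each of these inequalities is attained in every dimension. The upper bounds rest on Theorem~\ref{thm:comparison}, which extends the sharp coupling bounds known for two starting points to all starting points at once.

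\section{Generative Flow Networks inside Gaussian Chains}
\label{sec:gaussian}

In this section, we define the shortest trajectory length and compute it for linear chains. We write $\phi_v$ for the density of $\N(0,vI)$, $G$ for a standard Gaussian vector, and $F(f)=\int f\,dF$. The norms $\|\cdot\|_p$ refer to Lebesgue measure, and a measure and its density share the same symbol.

\subsection{One Markov chain, many GFlowNets}

Let $P$ be a Harris recurrent kernel on $\R^d$ with invariant probability $F$. A \emph{splitting} of $P$ \citep{nummelin1978} consists of a measurable function $\eps:\R^d\to[0,1]$ with $F(\eps)>0$ and a probability measure $\nu$, such that
\begin{equation}
\forall x\in\R^d,\qquad P(x,\cdot)\ge\eps(x)\nu.
\label{eq:splitting}
\end{equation}
The associated GFlowNet draws its first state from $\nu$. At a state $x$, it terminates with probability $\eps(x)$, and otherwise moves according to $(P(x,\cdot)-\eps(x)\nu)/(1-\eps(x))$. Independent trajectories, placed end to end, form a Markov chain with kernel $P$. By Theorems~3.6 and~A.3 of \citet{deleu2023}, the terminating state distribution and the expected number of states in a trajectory are
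\begin{equation}
P^\top(dx)=\frac{\eps(x)F(dx)}{F(\eps)}\qquad\text{and}\qquad\frac1{F(\eps)}.
\label{eq:kac}
\end{equation}

\begin{definition}[Shortest trajectory length]
We set $\ell(P)=\inf1/F(\eps)$, where the infimum is over all splittings of $P$, and $\ell(P)=\infty$ if there is none.
\end{definition}

In the language of regenerative simulation \citep{mykland1995}, $1/\ell(P)$ is the best regeneration rate that a minorization of $P$ can deliver. It depends only on the \emph{edge flow} $M(dx,dy)=F(dx)P(x,dy)$.

\begin{proposition}
\label{prop:product}
The number $1/\ell(P)$ is the supremum of the total masses of the product measures $\mu\otimes\nu$ such that $\mu\otimes\nu\le M$.
\end{proposition}

The proof is in Appendix~\ref{app:gaussian}. It follows that auxiliary variables cannot shorten the trajectories. Indeed, suppose that two consecutive states of a stationary chain on a larger space project to a pair with law $M$. A splitting of that chain then projects to a product measure below $M$, with the same mass.

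\subsection{The optimal splitting of a Gaussian chain}

Consider $P(x,\cdot)=\N(Ax,C)$, where $C\succ0$ and $A$ has spectral radius less than $1$. Its invariant probability is $\N(0,\Sigma)$, where $\Sigma=A\Sigma A^{*}+C$ and $A^*$ is the transpose of $A$. Let $r_1,\dots,r_d\in[0,1)$ be the singular values of $B=\Sigma^{-1/2}A\Sigma^{1/2}$. They are the canonical correlations between consecutive states.

\begin{theorem}
\label{thm:gaussian}
The shortest trajectory length of this Gaussian chain is
\[
\ell(P)=\prod_{i=1}^d\sqrt{\frac{1+r_i}{1-r_i}}.
\]
It is attained, and every optimal splitting has the terminating state distribution
\[
P^\top=\N\big(0,\ \Sigma^{1/2}\big(I-(B^*B)^{1/2}\big)\Sigma^{1/2}\big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:gaussian}, applies the Pr\'ekopa--Leindler inequality to the edge flow after reflecting one of its two arguments.

When $A=rI$ with $r\in(0,1)$, we get $\ell(P)=\Lambda_d(r)$ and $P^\top=\N(0,(1-r)\Sigma)$. The fastest GFlowNet thus samples from a colder version of the invariant distribution. We also note that $\log\ell(P)$ coincides with Wyner's common information of two consecutive states, which is $\frac12\log\frac{1+r}{1-r}$ per coordinate \citep{xu2016}.

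\section{Generative Flow Networks inside Nonlinear Chains}
\label{sec:nonlinear}

We now fix a measurable map $T:\R^d\to\R^d$ and $\sigma>0$, and let $P$ be the kernel of
\begin{equation}
X_{k+1}=T(X_k)+\sigma\xi_{k+1},
\label{eq:chain}
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors. In general this chain is not reversible, and neither $F$ nor $P^m$ has a closed form.

\subsection{Existing bounds on minorization constants}

\citet{mykland1995} constructed splittings of common samplers, and \citet{gilks1998} observed that such constructions regenerate rarely in high dimension. One can also add restarts to a given dynamics \citep{wang2021,korolev2026}, but this changes the chain.

Closest to our lower bounds, \citet{qin2021} showed that one-step minorizations of the form $\eps=\delta\mathbf 1_C$ are necessarily poor for a Gaussian autoregression and for a Metropolis-adjusted Langevin chain. For the autoregression with $r=1/2$ and $F(C)>1/2$, they compare two distant points of $C$ and obtain $\delta\le e^{-d/6+o(d)}$. Theorem~\ref{thm:gaussian} gives $\delta\le2\cdot3^{-d/2}$ in this case, and it gives the exact optimum over all functions $\eps$. The familiar Gaussian minorization by completion of squares, which they also use, turns out to be optimal once it is tuned and not restricted to a set.

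In the other direction, sharp bounds are known for \emph{two} starting points. Reflection couplings bound the total variation distance between $P^m(x,\cdot)$ and $P^m(y,\cdot)$ by its value for a linear chain \citep{lindvall1986,durmus2019}. Gradually shifting one trajectory onto another yields Harnack inequalities \citep{arnaudon2006}, R\'enyi divergence bounds \citep{feldman2018}, and optimal bounds on the errors of binary tests \citep{bok2024}. A GFlowNet needs more than pairwise overlap, since a single measure $\nu$ must serve every $x$. This is the difference between small and pseudo-small sets \citep{roberts2001}. For reversible diffusions, Harnack inequalities do imply heat kernel lower bounds \citep{wang2010}, and hence splittings, but not with the optimal constants.

\subsection{Comparison with the linear chain}

We separate the shape of the termination probability from its scale.

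\begin{definition}[Minorization constant]
Let $K$ be a Markov kernel on $\R^d$, and let $\psi:\R^d\to[0,\infty)$ be not identically zero. We denote by $\delta(K,\psi)$ the largest $\delta\ge0$ for which some probability measure $\nu$ satisfies $K(x,\cdot)\ge\delta\psi(x)\nu$ for all $x$.
\end{definition}

A largest value exists by Lemma~\ref{lem:finite}. When $\psi$ is the indicator of a set, this is the Doeblin coefficient of $K$ on that set \citep[see][]{makur2024}. For the kernel $x\mapsto\N(\tau x,I)$, the minorization constant is
\begin{equation}
\Gamma_\tau(\psi)=\int_{\R^d}\ \inf_{x:\,\psi(x)>0}\frac{\phi_1(y-\tau x)}{\psi(x)}\,dy
=\E\left[\inf_{x:\,\psi(x)>0}\frac{e^{\tau\langle x,G\rangle-\tau^2|x|^2/2}}{\psi(x)}\right].
\label{eq:gamma}
\end{equation}

\begin{theorem}
\label{thm:comparison}
Let $T$ be $b$-Lipschitz for some $b>0$. Let $m\ge1$, and define $\tau>0$ by $\tau^{-2}=\sigma^2\sum_{k=1}^mb^{-2k}$. Then for every $\psi$,
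\[
\delta(P^m,\psi)\ge\Gamma_\tau(\psi),
\]
with equality when $T(x)=bx$.
\end{theorem}

The proof is in Appendix~\ref{app:comparison}. We use the gradual shifts recalled above to steer the trajectories from all starting points to one endpoint. The resulting likelihood ratios are martingales, and we must bound the expectation of their minimum. We do so by building a submartingale from a Slepian-type inequality (Lemma~\ref{lem:slepian}). That lemma uses the classical Gaussian interpolation \citep{kahane1986}, and it is the analogue for minima of the comparison theorem of \citet[Theorem~4.1]{mourtada2023} for maxima of Gaussian densities.

When $\psi$ is the indicator of two points, Theorem~\ref{thm:comparison} recovers the known total variation bound. When $\psi$ is the indicator of a closed ball of radius $\varrho$, it gives the small set constant
\[
\delta(P^m,\psi)\ge\E\big[e^{-\tau\varrho|G|-\tau^2\varrho^2/2}\big]\ge e^{-\tau\varrho\sqrt d-\tau^2\varrho^2/2},
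\]
where the first inequality is optimal for all values of the parameters.

\subsection{Sharp bounds on the trajectory length}

Contraction makes trajectories short. To force them to be long, it is enough that $T$ does not contract \emph{volume} too much:
\begin{equation}
\vol\big(T^{-1}(E)\big)\le a^{-d}\vol(E)\qquad\text{for all Borel sets }E.
\label{eq:volume}
\end{equation}
This holds if $|T(x)-T(y)|\ge a|x-y|$ for all $x,y$. It also holds if $T$ is injective and $C^1$ with $|\det DT|\ge a^d$.

\begin{theorem}
\label{thm:length}
Let $P$ be the kernel of \eqref{eq:chain}.
\begin{enumerate}
\item[(i)] If $T$ is $b$-Lipschitz with $b\in(0,1)$, then $\ell(P^m)\le\Lambda_d(b^m)$ for all $m\ge1$.
\item[(ii)] If $T$ satisfies \eqref{eq:volume} with $a\in(0,1)$, and $P$ has an invariant probability, then $\ell(P)\ge\Lambda_d(a)$.
\end{enumerate}
Equality holds in (i) for $T(x)=bx$, and in (ii) for $T(x)=ax$.
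\end{theorem}

The proof is in Appendix~\ref{app:length}. For (i), we use termination probabilities of the form
\begin{equation}
\eps_z(x)=(1+r)^{-d/2}\exp\left(-\frac{r\,|x-z|^2}{2(1-r)s^2}\right),
\label{eq:eps}
\end{equation}
with $r=b^m$ and $s^2=\sigma^2/(1-b^2)$. Theorem~\ref{thm:comparison} shows that they are admissible for every center $z$, and Gromov's waist inequality provides a center around which $F$ has enough mass. For (ii), we bound an $L^p$ norm of $\eps$ by the Pr\'ekopa--Leindler inequality, and the dual norm of $F$ by the sharp Young inequality.

Unlike (i), part (ii) concerns a single step. Under \eqref{eq:volume} alone this is unavoidable, because $\ell(P^2)$ can be arbitrarily close to $1$; see Appendix~\ref{app:counter}. We do not know whether $\ell(P^m)\ge\Lambda_d(a^m)$ under the stronger assumption $|T(x)-T(y)|\ge a|x-y|$.

\subsection{Contractive diffusions}

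The upper bounds have a limit as the step size goes to zero. Let $g:\R^d\to\R^d$ be locally Lipschitz, and let $P_t$ be the transition kernel of
\begin{equation}
dX_t=g(X_t)\,dt+\sqrt2\,dW_t,\qquad\text{where}\quad\langle g(x)-g(y),x-y\rangle\le-\kappa|x-y|^2
\label{eq:sde}
\end{equation}
for all $x,y$ and some $\kappa>0$. The drift need not be a gradient.

\begin{theorem}
\label{thm:diffusion}
Let $t>0$ and $\tau^2=\kappa/(e^{2\kappa t}-1)$. Then $\delta(P_t,\psi)\ge\Gamma_\tau(\psi)$ for every $\psi$, and
\[
\ell(P_t)\le\Lambda_d(e^{-\kappa t})=\coth(\kappa t/2)^{d/2}.
\]
Both are equalities for the Ornstein--Uhlenbeck drift $g(x)=-\kappa x$. As $d\to\infty$, the diffusion time per trajectory satisfies $\inf_{t>0}t\,\ell(P_t)\le(1+o(1))\kappa^{-1}\log d$, again with equality for this drift.
\end{theorem}

\subsection{Construction of GFlowNets with a prescribed reward}

So far the reward was determined by the splitting. Suppose now that it is given. Theorem~\ref{thm:gaussian} suggests running a chain that is slightly hotter than the target, and letting termination cool it down. This works for every strongly log-concave reward, with the same constant.

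\begin{proposition}
\label{prop:reward}
Let $R=e^{-V}$, where $V$ is $C^2$ with $\nabla^2V\succeq\kappa I\succ0$ and minimizer $z$. For $r\in(0,1)$, consider the diffusion with drift $g(x)=-\nabla V(x)+r\kappa(x-z)$, and let $t=\frac{\log(1/r)}{(1-r)\kappa}$. Then $P_t$ has a splitting whose terminating state distribution is exactly proportional to $R$, and whose expected trajectory length is at most $\Lambda_d(r)$.
\end{proposition}

With $r=1/(d\log d)$, each exact independent sample takes expected diffusion time $(1+o(1))\kappa^{-1}\log d$. No upper bound on $\nabla^2V$ is required. Theorem~\ref{thm:diffusion} and Proposition~\ref{prop:reward} are proved in Appendix~\ref{app:diffusion}.

\section{Comparison with the cost of Markov chain Monte Carlo}
\label{sec:mcmc}

We can now compare the two uses of a single chain. Take the Gaussian chain with $A=rI$. Used for MCMC, each coordinate has integrated autocorrelation time $\frac{1+r}{1-r}$, in every dimension. Used as a GFlowNet, the chain needs exactly the power $d/2$ of this time per sample, for the most favorable reward.

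The same gap appears for standard samplers. Suppose that $\kappa I\preceq\nabla^2V\preceq LI$ with $\kappa>0$, and let $0<h<1/L$. The unadjusted Langevin algorithm has $T(x)=x-h\nabla V(x)$ and $\sigma^2=2h$, so Theorem~\ref{thm:length} applies with $a=1-hL$ and $b=1-h\kappa$. A Metropolis correction does not remove the obstruction.

\begin{proposition}
\label{prop:metropolis}
Let $F=e^{-V}$ be a probability density, where $V$ is $C^2$ and $\nabla^2V\preceq LI$. Let $P$ be the Metropolis--Hastings kernel for $F$ with proposal $\N(T(x),\sigma^2I)$, where $T$ satisfies \eqref{eq:volume} for some $a>0$. Then $\ell(P)\ge\big(4a^2/(L\sigma^2)\big)^{d/2}$.
\end{proposition}

The proof is in Appendix~\ref{app:length}. For random walk Metropolis with the usual scaling $\sigma^2=c/(Ld)$, every splitting has expected length at least $(4d/c)^{d/2}$. The rarity of regenerations in high dimension is thus a property of the kernel, which no better choice of $(\eps,\nu)$ can repair. Table~\ref{tab:summary} collects these bounds.

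\begin{table}[t]
\centering
\caption{Bounds on $\ell(P)^{2/d}$. For a potential $V$, the lower bounds assume $\nabla^2V\preceq LI$, the upper bounds assume $\nabla^2V\succeq\kappa I$, and the unadjusted chain assumes both. The step size satisfies $h<1/L$. A dash means that no bound is claimed.}
\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
Chain & Lower bound & Upper bound\\
\midrule
Gaussian, correlation $r$ & $(1+r)/(1-r)$ & $(1+r)/(1-r)$\\
Unadjusted Langevin & $2/(hL)-1$ & $2/(h\kappa)-1$\\
Langevin diffusion, time $t$ & -- & $\coth(\kappa t/2)$\\
Random walk Metropolis & $4/(L\sigma^2)$ & --\\
Metropolis-adjusted Langevin & $2(1-hL)^2/(hL)$ & --\\
\bottomrule
\end{tabular}
\end{table}

Finally, we stress the scope of these results. The lower bounds concern GFlowNets whose recurrent chain is the given kernel, and they do not restrict a GFlowNet that is free to learn another kernel. The upper bounds count transitions, or diffusion time. For one step of \eqref{eq:chain}, the measure that goes with \eqref{eq:eps} can be taken to be $\nu=\N(T(z),\sigma^2I/(1+b))$, so the GFlowNet can be simulated once $z$ is chosen. For several steps of a nonlinear chain, and for diffusions, we prove that the splitting exists, but we give no efficient algorithm to detect its terminations.

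\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Standard results}
\label{app:standard}

In this section, we state the published results on which the proofs rely.

\paragraph{Recurrence.} If a kernel has an invariant probability and all its transition laws are equivalent to Lebesgue measure, then it is Harris recurrent. So is a Metropolis--Hastings kernel with positive target and proposal densities \citep[Corollaries~1 and~2]{tierney1994}. If $T$ is $b$-Lipschitz with $b<1$, the chain \eqref{eq:chain} contracts the Wasserstein distance. It therefore has a unique invariant probability $F$, and $P^k(x,\cdot)\to F$ weakly. The same holds for the diffusion \eqref{eq:sde}, which does not explode, and whose transition laws are equivalent to Lebesgue measure by Girsanov's theorem. Hence \eqref{eq:kac} applies to every kernel for which we bound $\ell$.

\begin{theorem}[Pr\'ekopa--Leindler]
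\label{thm:pl}
Let $\lambda\in(0,1)$, and let $f_0,f_1,f\ge0$ be measurable functions on $\R^d$ such that $f(\lambda x+(1-\lambda)y)\ge f_0(x)^\lambda f_1(y)^{1-\lambda}$ for all $x,y$. Then $\int f\ge(\int f_0)^\lambda(\int f_1)^{1-\lambda}$. If $\lambda=1/2$ and equality holds with positive finite integrals, then there is $z$ such that $f_0$ and $f_1$ are almost everywhere equal to multiples of $f(\cdot-z)$ and $f(\cdot+z)$.
\end{theorem}
\begin{proof}
See \citet{gardner2002} for the inequality, and \citet{dubuc1977} for the equality case.
\end{proof}

\begin{theorem}[Gaussian waist inequality]
\label{thm:waist}
Let $n\ge d$, and let $f:\R^n\to\R^d$ be continuous. Let $\xi$ and $G$ be standard Gaussian vectors in $\R^n$ and $\R^d$. There is $z\in\R^d$ such that $\mathbb P(\operatorname{dist}(\xi,f^{-1}(z))\le u)\ge\mathbb P(|G|\le u)$ for all $u>0$.
\end{theorem}
\begin{proof}
See \citet{gromov2003}, or \citet[Theorem~1.1]{klartag2017}.
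\end{proof}

For a probability density $f$ on $\R^d$ and $\theta\in(0,1)$, define $N_\theta(f)\in[0,\infty)$ by
\begin{equation}
\|f\|_{1/(1-\theta)}=\big[(2\pi N_\theta(f))^{-\theta}(1-\theta)^{1-\theta}\big]^{d/2}.
\label{eq:N}
\end{equation}
This is a R\'enyi entropy power, normalized so that $N_\theta(\phi_v)=v$.

\begin{theorem}[Sharp Young inequality]
\label{thm:young}
For probability densities $f_0,f_1$ and $\theta,\lambda\in(0,1)$,
\[
N_\theta(f_0*f_1)\ge\left(\frac{N_{\lambda\theta}(f_0)}{\lambda}\right)^{\lambda}\left(\frac{N_{(1-\lambda)\theta}(f_1)}{1-\lambda}\right)^{1-\lambda}.
\]
\end{theorem}
\begin{proof}
Let $A_p^2=p^{1/p}/(p')^{1/p'}$, where $p'$ is the conjugate exponent of $p$. \citet{beckner1975} and \citet{brascamp1976} proved that $A_p^d\|f_0*f_1\|_p\le A_{p_0}^d\|f_0\|_{p_0}A_{p_1}^d\|f_1\|_{p_1}$ when $1/p'=1/p_0'+1/p_1'$. If $1/p'=\theta$, then $A_p^d\|f\|_p=(\theta/(2\pi N_\theta(f)))^{d\theta/2}$. Taking $1/p_0'=\lambda\theta$ and $1/p_1'=(1-\lambda)\theta$ gives the stated form, which is due to \citet{dembo1991}.
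\end{proof}

\section{Counter-example for two steps}
\label{app:counter}

Fix $a\in(0,1)$, $\sigma=1$, and $\eta\in(0,1/2)$. We construct $T$ satisfying \eqref{eq:volume} such that $\ell(P^2)\le(1-2\eta)^{-2}$.

Let $H=\sqrt d/((1-a)^2\eta)$ and $Q=[-H,H)^d$. For an integer $n\ge1$ and $x\in Q$, let $S(x)\in Q$ be the reduction of $nx$ modulo $2H\mathbb Z^d$. Let $S(x)=x$ outside $Q$. The map $S$ preserves Lebesgue measure, so $T=aS$ satisfies \eqref{eq:volume}.

With $U(x)=(\max_i|x_i|-H)_+$, each coordinate of $X_1$ is bounded in absolute value by $aH+aU(X_0)+|\xi_1|$. In particular $PU\le aU+\sqrt d$. Since bounded sets are small, there is an invariant probability $F$, and $F(U)\le\sqrt d/(1-a)$ \citep[Chapters~11 and~14]{meyn1993}. The event $X_1\notin Q$ requires $aU(X_0)+|\xi_1|\ge(1-a)H$. Markov's inequality thus gives $F(Q)\ge1-\eta$, and $P(x,Q)\ge1-\eta$ for all $x\in Q$.

Given $X_0=x\in Q$, the density of $S(X_1)$ at $u\in Q$ is $n^{-d}\sum_{y\in Q:\,S(y)=u}\phi_1(y-T(x))$. This is a Riemann sum of mesh $2H/n$. It converges to $P(x,Q)/\vol(Q)$, in the sense that the difference tends to zero uniformly in $x$ and $u$. For large $n$ we therefore have $P^2(x,\cdot)\ge(1-2\eta)\mathbf 1_Q(x)\nu$, where $\nu$ is the uniform law on $aQ$ convolved with $\phi_1$. This splitting has $F(\eps)\ge(1-2\eta)^2$.

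\section{Proofs}

\subsection{Gaussian chains}
\label{app:gaussian}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
A splitting gives the product measure $(\eps F)\otimes\nu\le M$, of mass $F(\eps)$. Conversely, let $\mu\otimes\nu\le M$ be nonzero, and normalize $\nu$ to be a probability. Then $\mu\le F$, so $\mu=\eps F$ for some $\eps$ with values in $[0,1]$. For each Borel set $E$, we have $\eps(x)\nu(E)\le P(x,E)$ for $F$-almost every $x$. Let $E$ range over a countable generating algebra, and set $\eps=0$ on the union of the exceptional null sets. The monotone class theorem then gives \eqref{eq:splitting}.
\end{proof}

The next lemma turns an inequality between measures into a pointwise one.

\begin{lemma}
\label{lem:envelope}
Let $\phi$ be a Gaussian density, $\nu$ a probability measure, and $\eps\ge0$ a function that is not identically zero. Suppose that $\eps(x)\nu(dy)\le\phi(y-T(x))\,dy$ for all $x$. Then there are Borel functions $u,v:\R^d\to[0,\infty)$ such that
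\[
\eps\le u\circ T,\qquad\int v\ge1,\qquad u(w)v(y)\le\phi(y-w)\quad\text{for all }w,y.
\]
\end{lemma}
\begin{proof}
Let $v(y)=\inf_{x:\,\eps(x)>0}\phi(y-T(x))/\eps(x)$. The infimum is unchanged if the pairs $(T(x),1/\eps(x))$ are restricted to a countable dense subset. Hence $\nu\le v(y)\,dy$, and $\int v\ge1$. Now let $u(w)=\inf_{y:\,v(y)>0}\phi(y-w)/v(y)$. Both functions are infima of continuous functions, so they are Borel. The other two properties follow from the definitions.
\end{proof}

The same reduction to a countable family shows that \eqref{eq:gamma} is the minorization constant of $x\mapsto\N(\tau x,I)$.

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
Write $B=O_1DO_0^*$, with $O_0,O_1$ orthogonal and $D=\operatorname{diag}(r_i)$. We use the coordinates $O_0^*\Sigma^{-1/2}x$ for the current state and $O_1^*\Sigma^{-1/2}y$ for the next state. This transforms $\eps$ and $\nu$ separately, and preserves \eqref{eq:splitting} and $F(\eps)$. In these coordinates, the current state has density $\phi_1$ and the kernel is $\N(Dx,I-D^2)$.

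Let $q$ be the density of $\N(0,I-D)$, and let $\rho=\prod_i\sqrt{(1-r_i)/(1+r_i)}$. Expanding the Gaussian densities gives
\begin{align*}
M(x,y)&=\rho\;q\Big(\frac{x-y}2\Big)^2\exp\Big(-\sum_i\frac{(x_i+y_i)^2}{4(1+r_i)}\Big),\\
q(x)q(y)&=q\Big(\frac{x-y}2\Big)^2\exp\Big(-\sum_i\frac{(x_i+y_i)^2}{4(1-r_i)}\Big).
\end{align*}
Therefore
\begin{equation}
\rho\,q(x)q(y)\le M(x,y)\le\rho\;q\Big(\frac{x-y}2\Big)^2.
\label{eq:sandwich}
\end{equation}
By the left inequality, $\eps=\rho q/\phi_1$ and $\nu=q$ form a splitting with $F(\eps)=\rho$.

Conversely, take any splitting, and let $v$ be given by Lemma~\ref{lem:envelope}. Set $f_0=\eps\phi_1$ and $f_1(y)=v(-y)$. Then $f_0(x)f_1(y)\le M(x,-y)\le\rho\,q(\frac{x+y}2)^2$ by \eqref{eq:sandwich}. Theorem~\ref{thm:pl}, with $\lambda=1/2$ and $f=\sqrt\rho\,q$, gives
\[
F(\eps)\le\int f_0\int f_1\le\rho.
\]

If $F(\eps)=\rho$, then $\int v=1$ and equality holds in Theorem~\ref{thm:pl}. Since $q$ is even, there is $z$ such that $f_0=\rho\,q(\cdot-z)$ and $v=q(\cdot-z)$ almost everywhere. By continuity, $\rho\,q(x-z)q(y-z)\le M(x,y)$ for all $x,y$. At $x=y=z$, this reads $1\le\exp(-\sum_iz_i^2/(1+r_i))$, so $z=0$. The terminating state distribution is therefore $q$. In the original coordinates its covariance is $\Sigma^{1/2}O_0(I-D)O_0^*\Sigma^{1/2}$, and $O_0DO_0^*=(B^*B)^{1/2}$.
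\end{proof}

\subsection{Comparison with the linear chain}
\label{app:comparison}

We first reduce to finitely many starting points. The minimum of finitely many finite measures is the measure whose density, with respect to their sum, is the minimum of their densities.

\begin{lemma}
\label{lem:finite}
For a finite nonempty set $J\subseteq\{\psi>0\}$, let $\eta_J$ be the minimum of the measures $K(x,\cdot)/\psi(x)$, $x\in J$. Then $\delta(K,\psi)$ is well defined and equals $\delta_*=\inf_J\eta_J(\R^d)$.
\end{lemma}
\begin{proof}
If $K(x,\cdot)\ge\delta\psi(x)\nu$ for all $x$, then $\delta\nu\le\eta_J$ for all $J$, so $\delta\le\delta_*$. Conversely, choose increasing sets $J_n$ with $\eta_{J_n}(\R^d)\to\delta_*$. The measures $\eta_{J_n}$ decrease to a measure $\eta$ of mass $\delta_*$. Let $\psi(x)>0$. The measure $\eta_{J_n}-\eta_{J_n\cup\{x\}}$ is nonnegative, with mass at most $\eta_{J_n}(\R^d)-\delta_*\to0$. For every Borel set $E$, we thus have
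\[
\eta(E)\le\eta_{J_n\cup\{x\}}(E)+o(1)\le K(x,E)/\psi(x)+o(1).
\]
Hence $\delta_*$ is admissible, with $\nu=\eta/\delta_*$ if $\delta_*>0$.
\end{proof}

For weights $w_1,\dots,w_n>0$ and points $u_1,\dots,u_n$ in a Euclidean space, let
\[
\Psi\big((w_i);(u_i)\big)=\E\Big[\min_iw_ie^{\langle u_i,G\rangle-|u_i|^2/2}\Big]=\int\min_iw_i\phi_1(y-u_i)\,dy,
\]
where $G$ is standard Gaussian in that space.

\begin{lemma}
\label{lem:slepian}
Let $(u_i)$ and $(v_i)$ lie in Euclidean spaces, possibly of different dimensions. If $|u_i-u_j|\le|v_i-v_j|$ for all $i,j$, then $\Psi((w_i);(u_i))\ge\Psi((w_i);(v_i))$.
\end{lemma}
\begin{proof}
For $\beta>0$, let $f(z)=(\sum_ie^{-\beta z_i})^{-1/\beta}$ and $p_i=e^{-\beta z_i}/\sum_je^{-\beta z_j}$. Then
\[
\partial_if=p_if,\qquad\partial_{ij}f=(1+\beta)p_ip_jf\ge0\quad(i\ne j).
\]
Differentiating the identity $\sum_j\partial_jf=f$ gives $\sum_j\partial_{ij}f=\partial_if$. The function $f$ and its first two derivatives are bounded by $(1+\beta)e^{z_1}$.

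For $s\in[0,1]$, let $Z(s)$ be a Gaussian vector with covariance $C_{ij}(s)=(1-s)\langle u_i,u_j\rangle+s\langle v_i,v_j\rangle$ and means $\log w_i-C_{ii}(s)/2$. Gaussian integration by parts gives
\begin{align*}
\frac{d}{ds}\E f(Z(s))&=\frac12\sum_{i,j}C_{ij}'\,\E[\partial_{ij}f]-\frac12\sum_iC_{ii}'\,\E[\partial_if]\\
&=-\frac14\sum_{i\ne j}\big(C_{ii}'+C_{jj}'-2C_{ij}'\big)\E[\partial_{ij}f].
\end{align*}
This is nonpositive, because $C_{ii}'+C_{jj}'-2C_{ij}'=|v_i-v_j|^2-|u_i-u_j|^2\ge0$. Hence $\E f(Z(0))\ge\E f(Z(1))$. As $\beta\to\infty$, $f(z)\to\min_ie^{z_i}$ with $f(z)\le e^{z_1}$, and we conclude by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Fix points $x_1,\dots,x_n$ and weights $w_1,\dots,w_n>0$. We will show that
\begin{equation}
\Big(\min_iw_iP^m(x_i,\cdot)\Big)(\R^d)\ge\Psi\big((w_i);(\tau x_i)\big).
\label{eq:finite}
\end{equation}
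When $w_i=1/\psi(x_i)$, the right side is at least $\Gamma_\tau(\psi)$, so Lemma~\ref{lem:finite} then gives the inequality.

\emph{Step 1: steering the trajectories to one endpoint.} Let $c_k=\sigma^2\tau^2\sum_{l=k+1}^mb^{-2l}$, so that $1=c_0>c_1>\dots>c_m=0$. Let $G_1,\dots,G_m$ be independent standard Gaussian vectors in $\R^d$, with natural filtration $(\mathcal F_k)$. Set $Y_0^i=x_i$, and for $1\le k\le m$,
\[
Y_k^i=\frac{c_k}{c_{k-1}}T(Y_{k-1}^i)+\sigma G_k,\qquad h_k^i=\frac{c_{k-1}-c_k}{\sigma c_{k-1}}\,T(Y_{k-1}^i).
\]
Then $Y_m^i=\sigma G_m$ for every $i$. By induction, $|Y_k^i-Y_k^j|\le c_kb^k|x_i-x_j|$. Since $c_{k-1}-c_k=\sigma^2\tau^2b^{-2k}$, it follows that
\begin{equation}
|h_k^i-h_k^j|^2\le\frac{(c_{k-1}-c_k)^2b^{2k}}{\sigma^2}|x_i-x_j|^2=\tau^2(c_{k-1}-c_k)|x_i-x_j|^2.
\label{eq:controls}
\end{equation}

\emph{Step 2: a common minorant.} The vector $h_k^i$ is $\mathcal F_{k-1}$-measurable, so
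\[
D_k^i=\exp\sum_{l=1}^k\Big(\langle h_l^i,G_l\rangle-\tfrac12|h_l^i|^2\Big)
\]
is a martingale with $D_0^i=1$. Under the probability with density $D_m^i$, the vectors $G_k-h_k^i$ are independent and standard Gaussian. Moreover $Y_k^i=T(Y_{k-1}^i)+\sigma(G_k-h_k^i)$. Under this probability, $Y^i$ is therefore the chain \eqref{eq:chain} started at $x_i$, which means that
\[
P^m(x_i,E)=\E\big[D_m^i\,\mathbf 1_E(\sigma G_m)\big].
\]
The measure $E\mapsto\E[(\min_iw_iD_m^i)\mathbf 1_E(\sigma G_m)]$ thus lies below every $w_iP^m(x_i,\cdot)$. Its mass is $\E[\min_iw_iD_m^i]$.

\emph{Step 3: a submartingale.} Define
\[
S_k=\Psi\big((w_iD_k^i);(\tau\sqrt{c_k}\,x_i)\big).
\]
Then $S_0$ is the right side of \eqref{eq:finite}, and $S_m=\min_iw_iD_m^i$. Conditionally on $\mathcal F_{k-1}$, we may join $G_k$ and the independent Gaussian vector in the definition of $\Psi$ into one standard Gaussian vector of $\R^{2d}$. This gives
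\[
\E[S_k\mid\mathcal F_{k-1}]=\Psi\big((w_iD_{k-1}^i);(u_i)\big),\qquad u_i=\big(h_k^i,\ \tau\sqrt{c_k}\,x_i\big)\in\R^{2d}.
\]
By \eqref{eq:controls}, $|u_i-u_j|^2\le\tau^2c_{k-1}|x_i-x_j|^2$. Lemma~\ref{lem:slepian} yields $\E[S_k\mid\mathcal F_{k-1}]\ge S_{k-1}$. Hence $\E S_m\ge S_0$, which proves \eqref{eq:finite}.

If $T(x)=bx$, then $P^m(x,\cdot)$ is the image of $\N(\tau x,I)$ under the bijection $y\mapsto b^my/\tau$. Its minorization constant is therefore exactly $\Gamma_\tau(\psi)$.
\end{proof}

\subsection{Bounds on the trajectory length}
\label{app:length}

For $c>0$ and a probability measure $\mu$, let
\[
\Pi_c(\mu)=\sup_z\int e^{-c|x-z|^2/2}\mu(dx).
\]
The integrands are bounded and Lipschitz uniformly in $z$, so $\Pi_c$ is continuous for weak convergence.

\begin{lemma}
\label{lem:peak}
Let $T$ be $b$-Lipschitz with $b\in(0,1)$, and let $s^2=\sigma^2/(1-b^2)$. Then $\Pi_c(\mu)\ge(1+cs^2)^{-d/2}$ for $\mu=P^k(0,\cdot)$, $k\ge1$, and for $\mu=F$.
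\end{lemma}
\begin{proof}
Starting from $0$, write $X_k=f(\xi_1,\dots,\xi_k)$. By Cauchy--Schwarz,
\[
|f(\xi)-f(\xi')|\le\sigma\sum_{l=1}^kb^{k-l}|\xi_l-\xi_l'|\le s|\xi-\xi'|.
\]
For the point $z$ of Theorem~\ref{thm:waist}, we have $|X_k-z|\le s\operatorname{dist}(\xi,f^{-1}(z))$. So $|X_k-z|$ is stochastically dominated by $s|G|$, and
\[
\E e^{-c|X_k-z|^2/2}\ge\E e^{-cs^2|G|^2/2}=(1+cs^2)^{-d/2}.
\]
The claim for $F$ follows by letting $k\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:assemble}
Let $r\in(0,1)$, $s>0$, and $\tau^2=r^2/((1-r^2)s^2)$. Let $K$ be a Harris recurrent kernel with invariant probability $F$, such that $\delta(K,\psi)\ge\Gamma_\tau(\psi)$ for all $\psi$. Then each function $\eps_z$ in \eqref{eq:eps} belongs to a splitting of $K$. If moreover $\Pi_c(F)\ge(1+cs^2)^{-d/2}$ for all $c>0$, then $\ell(K)\le\Lambda_d(r)$.
\end{lemma}
\begin{proof}
Take $c=r/((1-r)s^2)$, so that $\tau^2/c=r/(1+r)$ and $1+cs^2=1/(1-r)$. Let $\psi(x)=e^{-c|x-z|^2/2}$. The first expression in \eqref{eq:gamma} shows that $\Gamma_\tau(\psi)$ does not depend on $z$. Minimizing the quadratic in the second expression, with $z=0$, gives
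\[
\Gamma_\tau(\psi)=\E\exp\Big(-\frac{\tau^2|G|^2}{2(c-\tau^2)}\Big)=\Big(1-\frac{\tau^2}c\Big)^{d/2}=(1+r)^{-d/2}.
\]
Thus $\eps_z=\Gamma_\tau(\psi)\psi$ belongs to a splitting. Under the last assumption,
\[
\sup_zF(\eps_z)=(1+r)^{-d/2}\,\Pi_c(F)\ge(1+r)^{-d/2}(1-r)^{d/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(i)]
With $r=b^m$ and $s^2=\sigma^2/(1-b^2)$, we have $\sigma^2\sum_{k=1}^mb^{-2k}=s^2(1-r^2)/r^2$. Theorem~\ref{thm:comparison} and Lemma~\ref{lem:peak} thus provide the two assumptions of Lemma~\ref{lem:assemble} for $K=P^m$. Equality for $T(x)=bx$ follows from Theorem~\ref{thm:gaussian}.
\end{proof}

For the lower bound, we estimate $\eps$ and $F$ in dual norms.

\begin{lemma}
\label{lem:epsnorm}
Let $T$ satisfy \eqref{eq:volume} with $a>0$. Let $\eps\ge0$ be measurable, and let $\nu$ be a probability measure with $\eps(x)\nu\le\N(T(x),\sigma^2I)$ for all $x$. Then for every $\theta\in(0,1]$,
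\[
\|\eps\|_{1/\theta}\le\left[\Big(\frac{2\pi\sigma^2\theta^2}{a^2}\Big)^{\theta}(1+\theta)^{-(1+\theta)}\right]^{d/2}.
\]
\end{lemma}
\begin{proof}
We may assume that $\eps$ is not identically zero. Take $u,v$ from Lemma~\ref{lem:envelope}, and let $\lambda=\theta/(1+\theta)$. Set
\[
f_0(x)=u(-\lambda x)^{1/\theta},\qquad f_1(y)=v((1-\lambda)y),\qquad f=\phi_{\sigma^2}^{1/(1+\theta)}.
\]
Since $\lambda/\theta=1-\lambda=1/(1+\theta)$, we have $f_0(x)^\lambda f_1(y)^{1-\lambda}\le f(\lambda x+(1-\lambda)y)$. Raising the conclusion of Theorem~\ref{thm:pl} to the power $1+\theta$ gives
\[
\lambda^{-d\theta}(1-\lambda)^{-d}\,\|u\|_{1/\theta}\int v\le\Big(\int f\Big)^{1+\theta}=\big[(2\pi\sigma^2)^\theta(1+\theta)^{1+\theta}\big]^{d/2}.
\]
Here $\int v\ge1$ and $\lambda^\theta(1-\lambda)=\theta^\theta(1+\theta)^{-(1+\theta)}$. Finally, \eqref{eq:volume} gives $\|\eps\|_{1/\theta}\le\|u\circ T\|_{1/\theta}\le a^{-d\theta}\|u\|_{1/\theta}$.
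\end{proof}

\begin{lemma}
\label{lem:Fnorm}
Let $T$ satisfy \eqref{eq:volume} with $a\in(0,1)$, and let $F$ be an invariant probability of \eqref{eq:chain}. Then $F$ has a density, and $N_\theta(F)\ge\sigma^2/(1-a^2)$ for all $\theta\in(0,1)$.
\end{lemma}
\begin{proof}
Let $q$ be the image of $F$ under $T$. Invariance means that $F=q*\phi_{\sigma^2}$. So $F$ has a density, and $N_\theta(F)\ge\sigma^2$ by Minkowski's integral inequality. In particular, $N_*=\inf_{\theta\in(0,1)}N_\theta(F)$ is positive and finite.

For measurable $f\ge0$, H\"older's inequality and \eqref{eq:volume} give
\[
\int f\,dq=\int(f\circ T)\,dF\le a^{-d\theta}\|f\|_{1/\theta}\|F\|_{1/(1-\theta)}.
\]
By duality, $q$ has a density with $N_\theta(q)\ge a^2N_\theta(F)\ge a^2N_*$ for every $\theta$. Theorem~\ref{thm:young} with $\lambda=a^2$ now yields
\[
N_\theta(F)\ge N_*^{a^2}\Big(\frac{\sigma^2}{1-a^2}\Big)^{1-a^2}.
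\]
Taking the infimum over $\theta$ and dividing by $N_*^{a^2}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(ii)]
For any splitting, we apply H\"older's inequality, and then Lemmas~\ref{lem:epsnorm} and~\ref{lem:Fnorm} with $\theta=a$. Using \eqref{eq:N},
\begin{align*}
F(\eps)^{2/d}&\le\|\eps\|_{1/a}^{2/d}\,\|F\|_{1/(1-a)}^{2/d}\\
&\le(2\pi\sigma^2)^a(1+a)^{-(1+a)}\cdot\Big(\frac{1-a^2}{2\pi\sigma^2}\Big)^a(1-a)^{1-a}=\frac{1-a}{1+a}.
\end{align*}
Equality for $T(x)=ax$ follows from Theorem~\ref{thm:gaussian}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:metropolis}]
The measure $P(x,\cdot)$ is the sum of a point mass at $x$ and a measure below $\N(T(x),\sigma^2I)$. In a splitting, $\eps$ is positive at two distinct points at least. The singular part of $\nu$ is carried by each of them, so it vanishes. Hence $\eps(x)\nu\le\N(T(x),\sigma^2I)$ for all $x$, and Lemma~\ref{lem:epsnorm} with $\theta=1$ gives $\|\eps\|_1\le(\pi\sigma^2/(2a^2))^{d/2}$. For every $x$, the bound on $\nabla^2V$ gives
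\[
1=\int F(x+y)\,dy\ge F(x)\int e^{-\langle\nabla V(x),y\rangle-L|y|^2/2}\,dy\ge F(x)\,(2\pi/L)^{d/2}.
\]
Therefore $F(\eps)\le\|F\|_\infty\|\eps\|_1\le(L\sigma^2/(4a^2))^{d/2}$.
\end{proof}

\subsection{Diffusions}
\label{app:diffusion}

\begin{proof}[Proof of Theorem~\ref{thm:diffusion}]
\emph{Step 1: discretization.} Let $h=t/m$. The map $x\mapsto x-hg(x)$ is continuous and $(1+h\kappa)$-strongly monotone. It is therefore a bijection \citep{minty1962}, and its inverse $T_h$ is $b$-Lipschitz with $b=1/(1+h\kappa)$. Let $Q_h$ be the kernel \eqref{eq:chain} with $T=T_h$ and $\sigma^2=2h$. We claim that $Q_h^m(x,\cdot)\to P_t(x,\cdot)$ weakly as $m\to\infty$.

Fix a continuous path of $W$ and the corresponding solution $X$ on $[0,t]$, started at $x$. Let $\hat X_0=x$ and $\hat X_{k+1}=T_h(\hat X_k)+\sqrt2(W_{(k+1)h}-W_{kh})$. We have $T_h(y)=y+hg(T_h(y))$. Since $y=T_h(y-hg(y))$, we also have $|T_h(y)-y|\le h|g(y)|$. Therefore
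\[
|X_{(k+1)h}-\hat X_{k+1}|\le|X_{kh}-\hat X_k|+\int_{kh}^{(k+1)h}\big|g(X_u)-g(T_h(X_{kh}))\big|\,du.
\]
The integral is $o(h)$ uniformly in $k<m$, because $X$ and $g$ are uniformly continuous on compact sets. Hence $\hat X_m\to X_t$ almost surely, which proves the claim.

\emph{Step 2: passing to the limit.} As $m\to\infty$,
\[
b^m\to e^{-\kappa t},\qquad\frac{2h}{1-b^2}\to\frac1\kappa,\qquad2h\sum_{k=1}^mb^{-2k}\to\frac{e^{2\kappa t}-1}\kappa=\tau^{-2}.
\]
Fix points $x_1,\dots,x_n$ and positive weights $w_i$. The measures $\eta_m=\min_iw_iQ_h^m(x_i,\cdot)$ lie below $w_1Q_h^m(x_1,\cdot)$, so they are tight and of bounded mass. Any weak limit point lies below every $w_iP_t(x_i,\cdot)$. By \eqref{eq:finite} and the continuity of $\Psi$, its mass is at least $\Psi((w_i);(\tau x_i))$. Lemma~\ref{lem:finite} then gives $\delta(P_t,\psi)\ge\Gamma_\tau(\psi)$.

Likewise, Lemma~\ref{lem:peak} and the continuity of $\Pi_c$ give $\Pi_c(P_u(0,\cdot))\ge(1+c/\kappa)^{-d/2}$ for all $u>0$. Letting $u\to\infty$, the same bound holds for $F$. Lemma~\ref{lem:assemble}, with $r=e^{-\kappa t}$ and $s^2=1/\kappa$, yields $\ell(P_t)\le\Lambda_d(e^{-\kappa t})$. For $g(x)=-\kappa x$, we have $P_t(x,\cdot)=\N(rx,(1-r^2)I/\kappa)$, and the equalities follow from \eqref{eq:gamma} and Theorem~\ref{thm:gaussian}.

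\emph{Step 3: the time per trajectory.} It remains to show that $\inf_{u>0}u\coth(u/2)^{d/2}\sim\log d$. Taking $u=\log(d\log d)$ gives the upper bound. For the lower bound, we use $u\coth(u/2)\ge2$ and $\coth(u/2)\ge\exp(2e^{-u})$. For $d\ge2$, they imply
\[
u\coth(u/2)^{d/2}\ge\max\big\{u,\ 2\exp\big((d-2)e^{-u}\big)\big\}.
\]
For any fixed $\alpha<1$ and large $d$, the second term exceeds $\log d$ whenever $u\le\alpha\log d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reward}]
The drift is $-\nabla U$, where $U(x)=V(x)-r\kappa|x-z|^2/2$. We have $\nabla U(z)=0$ and $\nabla^2U\succeq s^{-2}I$, where $s^{-2}=(1-r)\kappa$. The invariant probability is $F\propto e^{-U}$, and $e^{-t/s^2}=r$. By Theorem~\ref{thm:diffusion} and Lemma~\ref{lem:assemble},
\[
\eps_z(x)=(1+r)^{-d/2}e^{-r\kappa|x-z|^2/2}
\]
belongs to a splitting of $P_t$. Since $\eps_zF\propto e^{-V}$, the terminating state distribution is proportional to $R$ by \eqref{eq:kac}.

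Along every ray from $z$, the ratio $e^{-U(x)}/\phi_{s^2}(x-z)$ is nonincreasing. Let $X\sim F$. Conditionally on the direction of $X-z$, the radius $|X-z|$ thus has a nonincreasing density with respect to the law of $s|G|$, and is stochastically dominated by $s|G|$. Hence
\[
F(\eps_z)\ge(1+r)^{-d/2}(1+r\kappa s^2)^{-d/2}=\frac1{\Lambda_d(r)}.\qedhere
\]
\end{proof}

\end{document}
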